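# Ranking alternatives from opinions on criteria without neutrality

Claude

*Autonomous unpublished manuscript*

## Abstract

A group that disagrees about criteria can rank alternatives by ordering the criteria by support and recording how far down the list each alternative gets before it fails one. Suzuki, Moretti and Aleandri call this the intersection initial segment (IIS) rule. They characterize it by five axioms when there are at least three alternatives and every nonempty set of alternatives can receive support. We prove that one of these axioms, neutrality, follows from the other four, contrary to their independence claim. Their axiom on veto elements can also be weakened, and the resulting four axioms are independent. We then impose the four original axioms other than neutrality on any fixed family of at least three criteria that no alternative satisfies in full. When every ranking of the criteria can occur, we determine exactly which comparisons the axioms force. For each fixed number of voters, we give a necessary and sufficient condition for the axioms, applied to the Borda ranking of the criteria, to single out the IIS rule.

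## 1. Introduction

### 1.1. Overview of this research

People who must choose a voting rule often have clearer views about the properties of rules than about the rules themselves. Nurmi [6] therefore proposed to aggregate their preferences over criteria and to screen the alternatives against the criteria in the resulting order. Suzuki, Moretti and Aleandri [10] formalized this method as the *intersection initial segment* (IIS) rule. Their main theorem [10, Theorem 1] characterizes it by five axioms: neutrality (NT), independence of the worst set (IWS), independence of the best set (IBS), weak intersection very important player (WIVIP), and independence of non-unanimous improvement (INUI). We call the last four the *basic axioms*.

That theorem lets every nonempty set of alternatives receive any amount of support. In Nurmi's problem, both the criteria and the electorate are fixed. Relabeling the alternatives need not preserve the criteria, and some rankings of the criteria may never arise. The proof in [10] therefore does not carry over to that problem.

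We strengthen the theorem on its original domain and then determine when the basic axioms suffice in Nurmi's setting. Throughout, there are at least three alternatives and at least three criteria, and no alternative satisfies all the criteria.

- **Fewer and weaker axioms (Theorem 1).** On the domain of [10], the basic axioms characterize the IIS rule without NT, even if the output is only assumed to be complete. For weak-order outputs, WIVIP can also be weakened: it is enough that *some* veto element beats *some* alternative. No further axiom can be dropped. This corrects the claim in [10, Proposition 2] that the five axioms are independent.
- **Arbitrary criteria (Theorem 2).** Fix the criteria and allow all their rankings. The basic axioms force every strict IIS comparison. They force an IIS tie exactly when the two alternatives are connected in an explicit graph.
- **Arbitrary electorates (Theorem 3).** Fix also the number $n$ of voters, and apply the basic axioms to the Borda ranking of the $m$ criteria. We identify all cases in which they characterize the IIS rule. If $n$ is even, or if $n\ge3$ and $m$ is odd, this happens exactly when no alternative satisfies every criterion that another satisfies. For odd $n\ge 3$ and even $m$, the answer also involves the largest power of two dividing $m$ and one exceptional type of family.

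### 1.2. Related literature

Opinion aggregation was introduced by Barberà and Bossert [1] and extended to sets of alternatives by Suzuki [7]. IWS and IBS come from Bernardi, Lucchetti and Moretti [3], and WIVIP and INUI from [10]. Comparing objects by the most important requirement they violate is known in prioritized reasoning as the best-out ordering [2]. The related minimum rule is axiomatized in a different framework in [4].

The closest later work is by Suzuki, Aleandri and Moretti [8]. They restate the IIS characterization for social rankings, still with all five axioms. They also characterize the lexicographic excellence solution without NT, using a slide axiom that the IIS rule violates. Their proof obtains ties by using IWS to contradict a strict comparison already established, and our Lemma 4 uses the same device. In [9], they examine consistency properties of the IIS rule on variable families of coalitions.

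Theorem 3 needs the range of the Borda rule for a fixed electorate. Kelly and Qi [5] determined it except for odd $n$ and even $m$, where they obtained partial results and conjectured the answer. Their conjecture is proved in the recent preprint [11]. We claim no novelty for this ingredient, but include a proof in the Appendix to keep the paper self-contained.

Section 2 sets up the model and Section 3 states the axioms. Section 4 gives the characterization on the original domain and proves independence. Sections 5 and 6 treat fixed criteria and fixed electorates, and Section 7 concludes.

## 2. Model

Let $X$ be a finite set of alternatives with $|X|\ge3$, and let $\mathfrak X=2^X\setminus\{\emptyset\}$. We write $\mathcal R(A)$ for the set of weak orders on $A$, and $P(R)$ for the strict part of a relation $R$.

As in [10], a criterion is identified with the set of alternatives satisfying it. The criteria thus form a family $\mathcal C\subseteq\mathfrak X$. Our standing assumptions are
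$$m:=|\mathcal C|\ge3\qquad\text{and}\qquad \bigcap\mathcal C=\emptyset .$$
Both hold for $\mathcal C=\mathfrak X$.

Put $\mathcal C[x]=\{S\in\mathcal C:x\in S\}$. For distinct $x,y$, we say that $x$ *dominates* $y$ if $\mathcal C[y]\subseteq\mathcal C[x]$, equality included. The family $\mathcal C$ is *separating* if no alternative dominates another. The family $\mathfrak X$ is separating because it contains the singletons.

Write $M\in\mathcal R(\mathcal C)$ as the list of its classes, $M:\Sigma_1\succ\cdots\succ\Sigma_l$. The *cuts* of $M$ are the families
$$U_k=\Sigma_1\cup\cdots\cup\Sigma_k\qquad(1\le k<l).$$
An alternative *passes* $U$ if it belongs to $\bigcap U$. Set $T_0=X$ and $T_k=\bigcap U_k$. An order $M'$ *refines* $M$ if every cut of $M$ is a cut of $M'$. For $\emptyset\ne U\subsetneq\mathcal C$, we denote by $[U]$ the two-class order $U\succ\mathcal C\setminus U$.

**Definition 1 (IIS rule [10]).** Let $e_M(x)$ be the number of cuts of $M$ that $x$ passes. Then
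$$(x,y)\in f^{IIS}(M)\iff e_M(x)\ge e_M(y).$$

Since cuts are nested,
$$e_M(x)>e_M(y)\iff\text{some cut of $M$ is passed by $x$ and not by $y$.}\tag{1}$$

The order $M$ arises in one of two ways.

*States of opinion.* Here $\mathcal C=\mathfrak X$. A state of opinion is a map $o:\mathfrak X\times\mathfrak X\to\mathbb Z_{\ge0}$. Its support relation $M_o$ orders the sets $S$ by decreasing $\sum_T o(S,T)$. Every weak order on $\mathfrak X$ is a support relation. An *opinion aggregator* assigns a weak order on $X$ to each state, and the IIS aggregator assigns $f^{IIS}(M_o)$.

*Preference profiles.* Here $\mathcal C$ is any fixed family, and each of $n$ voters submits a linear order on it. The Borda ranking orders the criteria by increasing sum of ranks. By [10, Proposition 1], it is the restriction to $\mathcal C$ of the support relation induced by the profile. Let $\mathcal B_n(\mathcal C)$ be the set of all Borda rankings of $n$-voter profiles. *Nurmi's first method* selects the last nonempty $T_k$ of the Borda ranking, which is the top class of the IIS ranking.

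**Proposition 1 (range of the Borda rule [5, 11]).** *Let $q$ be the largest power of two dividing $m$.*

1. *If $n$ is even, or if $n\ge3$ and $m$ is odd, then $\mathcal B_n(\mathcal C)=\mathcal R(\mathcal C)$.*
2. *If $n\ge3$ is odd and $m$ is even, then $\mathcal B_n(\mathcal C)$ consists of the weak orders having a cut whose size is not divisible by $q$.*

For $n=1$, the Borda rankings are the linear orders. In every case, $\mathcal B_n(\mathcal C)$ contains all linear orders and is closed under refinement.

**Example 1.** The running example of [10], taken from [6], has seven voting rules and six criteria $\mathsf a,\dots,\mathsf f$. Its three voters produce the Borda ranking
$$M:\mathsf d\succ\mathsf c\succ\mathsf b\succ\mathsf a\succ\mathsf f\succ\mathsf e .$$

| Alternative | Criteria satisfied | $e_M$ |
|---|---|---|
| Copeland, Kemeny | $\mathsf{a,b,c,d,e}$ | 4 |
| Maximin | $\mathsf{a,c,d,e}$ | 2 |
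| Plurality | $\mathsf{c,d,e,f}$ | 2 |
| Borda | $\mathsf{b,d,e,f}$ | 1 |
| Approval | $\mathsf{d,f}$ | 1 |
| Dodgson | $\mathsf{a,c,e}$ | 0 |

## 3. Axioms for opinion aggregators

A *domain* is a nonempty set $\mathcal D\subseteq\mathcal R(\mathcal C)$ closed under refinement. A *rule* is a map $f:\mathcal D\to\mathcal R(X)$. We write $x\,P_M\,y$ for $(x,y)\in P(f(M))$. To *split* a class is to replace it by an ordered partition of it, possibly with a single part. The axioms below range over all $M,M'\in\mathcal D$.

**Axiom 1 (IWS).** If $M$ has at least two classes and $M'$ results from splitting its worst class, then $x\,P_M\,y$ implies $x\,P_{M'}\,y$.

**Axiom 2 (IBS).** If $M$ has at least two classes and $M'$ results from splitting its best class, then $x\,P_M\,y$ implies $x\,P_{M'}\,y$.

These are the versions used in [8]. Those in [10] also cover the one-class order, so they are slightly stronger. Whenever we show that a rule satisfies IWS or IBS, it satisfies the stronger version too. All our results therefore hold under either convention.

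**Axiom 3 (WIVIP).** If $M=[U]$, $x\in\bigcap U$ and $y\notin\bigcap U$, then $x\,P_M\,y$.

**Axiom 4 (INUI).** If $M'$ results from replacing a class $\Sigma_k$ of $M$ by $\Delta\succ\Sigma_k\setminus\Delta$, and $x,y\notin\bigcap\Delta$, then $f(M)$ and $f(M')$ agree on $\{x,y\}$.

The members of $\bigcap U$ are the *veto elements* of $[U]$. WIVIP places each of them above each non-veto element. The next axiom asks for only one strict comparison and does not specify the pair.

**Axiom 5 (Minimal intersection very important player, MIVIP).** If $M=[U]$ and $\emptyset\ne\bigcap U\ne X$, then $x\,P_M\,y$ for some $x\in\bigcap U$ and some $y\in X$.

For a function of states or profiles, each axiom is required at all inputs that produce the orders concerned, as in [10]. Under IWS and INUI, such a function depends only on $M$. If $M$ has at least two classes, this follows from IWS with the trivial split. If $M$ has one class, fix $x,y$ and choose a family $\Delta$ of at most two criteria with $x,y\notin\bigcap\Delta$. By INUI, every input producing $M$ compares $x$ and $y$ as does one fixed input producing $[\Delta]$.

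It therefore suffices to study rules on $\mathcal R(\mathfrak X)$ for opinion aggregators, and rules on $\mathcal B_n(\mathcal C)$ for profiles. This reduction uses completeness of the outputs but not transitivity.

## 4. Characterization of the IIS opinion aggregator

We begin with four lemmas that will also serve in Sections 5 and 6. None of them uses transitivity of the outputs.

Call a rule *persistent* if its strict comparisons survive every refinement. A persistent rule satisfies IWS and IBS. Call a domain *rich* if it contains $[U]$ whenever $U\neq\emptyset$ and $\bigcap U\ne\emptyset$.

**Lemma 1 (cuts passed).** *In the situation of INUI, $x$ passes the same cuts in $M$ and $M'$, and so does $y$. Moreover, on every domain, $f^{IIS}$ is persistent and satisfies the basic axioms.*

**Proof of Lemma 1.** The orders $M$ and $M'$ share their first $k-1$ classes. Their $k$th classes both contain $\Delta$, so neither $x$ nor $y$ passes a later cut in either order. This proves the first claim and INUI. Persistence and WIVIP follow from (1). ∎

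**Lemma 2 (strict comparisons).** *Let $f$ satisfy IWS, IBS and WIVIP on a rich domain. If $e_M(x)>e_M(y)$, then $x\,P_M\,y$.*

**Proof of Lemma 2.** We follow the argument of [10]. Let $k=e_M(x)$. The domain contains $[U_k]$ and its refinements. By WIVIP, $x$ is above $y$ at $[U_k]$. This is preserved when we split the best class into $\Sigma_1,\dots,\Sigma_k$, by IBS, and then the worst class into $\Sigma_{k+1},\dots,\Sigma_l$, by IWS. ∎

**Lemma 3 (merging).** *Let $f$ satisfy INUI on $\mathcal D$. Suppose that $M'\in\mathcal D$ results from merging consecutive classes $\Sigma_i,\dots,\Sigma_j$ of $M$, and that $x,y\notin\bigcap\Sigma_i$. Then $f(M)$ and $f(M')$ agree on $\{x,y\}$.*

**Proof of Lemma 3.** For $i\le t\le j$, let $M_t$ result from merging $\Sigma_i,\dots,\Sigma_t$. Each $M_t$ refines $M'$ and so lies in $\mathcal D$. For $t<j$, apply INUI to $M_{t+1}$ and $M_t$ with $\Delta=\Sigma_i\cup\cdots\cup\Sigma_t$. ∎

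The next lemma takes over the role of neutrality.

**Lemma 4 (ties).** *Let $f$ satisfy the basic axioms on a rich domain $\mathcal D$. Suppose that $e_M(x)=e_M(y)=k$ and $x\,P_M\,y$. If $k\ge1$ or $\mathcal D=\mathcal R(\mathcal C)$, then $x$ dominates $y$.*

**Proof of Lemma 4.** Suppose instead that some $D\in\mathcal C$ contains $y$ but not $x$. Choose $E\in\mathcal C$ with $y\notin E$. Let $\bar M$ result from merging $\Sigma_{k+1},\dots,\Sigma_l$. It belongs to $\mathcal D$, either because it refines $[U_k]$ or because $\mathcal D=\mathcal R(\mathcal C)$. Since $x,y\notin\bigcap\Sigma_{k+1}$, Lemma 3 gives $x\,P_{\bar M}\,y$.

Suppose $k\ge1$. The worst class of $\bar M$ contains $D$ and $E$. Split it into $\{D\}$ followed by the rest. By IWS, $x$ stays above $y$. But the new cut $U_k\cup\{D\}$ is passed by $y$ and not by $x$, which contradicts Lemma 2.

Suppose $k=0$, so that $\bar M$ has one class. By INUI, $x$ is above $y$ at $[\{D,E\}]$. By IBS, it stays above $y$ at
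$$\{D\}\succ\{E\}\succ\mathcal C\setminus\{D,E\}.$$
The cut $\{D\}$ is passed by $y$ and not by $x$, which again contradicts Lemma 2. ∎

We can now state the main result on the original domain.

**Theorem 1.** *Let $|X|\ge3$. For an opinion aggregator $f$, the following are equivalent.*

*(a) $f$ satisfies IWS, IBS, MIVIP and INUI.*

*(b) $f$ satisfies IWS, IBS, WIVIP and INUI.*

*(c) $f=f^{IIS}$.*

*Conditions (b) and (c) remain equivalent if the outputs of $f$ may be arbitrary reflexive and complete relations.*

**Proof of Theorem 1.** Lemma 1 shows that (c) implies (b), and (b) clearly implies (a).

**Proof that (b) implies (c).** Lemma 2 gives all the strict IIS comparisons. If $e_M(x)=e_M(y)$, then Lemma 4 excludes a strict comparison in either direction, because $\mathfrak X$ is separating. Completeness then gives a tie. Transitivity has not been used.

**Proof that (a) implies (b).** Let $R_0$ be the output at the one-class order, and let $B$ be the bottom class of $R_0$. We use two facts about nonempty proper subfamilies $U,V$ of $\mathfrak X$.

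- **(F1)** If $x,y\notin\bigcap U$, then $f([U])$ and $R_0$ agree on $\{x,y\}$. This is INUI.
- **(F2)** If $U\subseteq V$, then $f([U])$ and $f([V])$ contain no opposite strict comparisons. Indeed, for $U\ne V$, the order $U\succ V\setminus U\succ\mathfrak X\setminus V$ inherits the strict comparisons of $[U]$ by IWS and those of $[V]$ by IBS.

In the following three steps, $U$ is nonempty and $\bigcap U\ne\emptyset$. Then $|U|\le2^{|X|-1}$. Since $|X|\ge3$, adding one set to $U$ leaves a proper subfamily of $\mathfrak X$.

*Step 1: at $[U]$, no $y\in B$ is strictly above an $x\notin B$.* Choose $z\notin\{x,y\}$ and put $V=U\cup\{\{z\}\}$. By (F1), $x\,P_{[V]}\,y$. Now apply (F2).

*Step 2: if $\bigcap U=\{y\}$ with $y\in B$, then $y\,P_{[U]}\,x$ for every $x\in B\setminus\{y\}$.* By MIVIP, $y$ is strictly above some alternative, which lies in $B\setminus\{y\}$ by Step 1. All members of $B\setminus\{y\}$ are tied by (F1). Transitivity gives the claim.

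*Step 3: if $y\in B\cap\bigcap U$, then no member of $B$ is strictly above $y$ at $[U]$.* Apply Step 2 to $V=U\cup\{\{y\}\}$, and then use (F2).

Suppose $B\ne X$ and take $U=\{B\}$. The veto elements of $[U]$ are the members of $B$. By Steps 1 and 3, none of them is strictly above any alternative. This contradicts MIVIP, so $B=X$.

Finally, take any $[U]$ with $\emptyset\ne\bigcap U\ne X$. By Step 3, all veto elements lie in the top class of $f([U])$. By (F1), all non-veto elements are tied. By MIVIP, $f([U])$ has more than one class. Hence every veto element is strictly above every non-veto element, which is WIVIP. ∎

### 4.1. Independence of the axioms

Since $f^{IIS}$ is neutral, Theorem 1 shows that the basic axioms imply NT. The aggregator offered in [10, Proposition 2] to show the opposite breaks IIS ties by a fixed linear order exactly when $0<e_M(x)=e_M(y)<l-1$. That aggregator violates INUI. It ties $x$ and $y$ at $[\{X\}]$, but separates them once $\Delta=\{\{z\}\}$, with $z\notin\{x,y\}$, is moved just above the rest of the worst class.

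**Proposition 2.** *In each of conditions (a) and (b) of Theorem 1, no axiom follows from the other three, even together with NT.*

**Proof of Proposition 2.** For each axiom, we give a neutral aggregator other than $f^{IIS}$ that satisfies the remaining ones. By Theorem 1, it violates the omitted axiom.

**On WIVIP and MIVIP.** Constant total indifference satisfies IWS, IBS and INUI.

**On IBS.** Rank the alternatives by $\min\{e_M(x),1\}$. This rule satisfies WIVIP, and it satisfies INUI by Lemma 1. It depends only on the best class and ties everything at the one-class order, so it satisfies IWS. Unlike $f^{IIS}$, it ties $x$ and $y$ when $\Sigma_1=\{\{x,y\}\}$ and $\Sigma_2=\{\{x\}\}$.

**On INUI.** Use $f^{IIS}$ unless $M$ is linear. If $M$ is linear, put $x$ above $y$ when the first set containing exactly one of them contains $x$. This lexicographic order keeps every strict IIS comparison, and a linear order has no proper refinement. The rule is therefore persistent and satisfies WIVIP. Unlike $f^{IIS}$, it has no ties at a linear order headed by a singleton.

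**On IWS.** Use $f^{IIS}$ unless
$$\Sigma_1=\{X\setminus\{y\}\}\quad\text{and}\quad\Sigma_2=\{X\setminus\{x\}\}$$
for some distinct $x,y$. Call such an order *special for* $\{x,y\}$. At this order, $e_M(x)=1$, $e_M(y)=0$, and all other scores are at least $2$. Tie $x$ and $y$ at the bottom and leave all other comparisons unchanged.

WIVIP holds because special orders have at least three classes. For IBS, suppose a proper split of the best class of $M$ produces an order special for $\{x,y\}$. Then that class contains both displayed sets, so $x$ and $y$ were already tied at $M$. Every strict comparison at $M$ thus survives by Lemma 1.

For INUI, note that each of the first two classes of an order special for $\{x,y\}$ is passed by $x$ or by $y$. An application of INUI to this pair, in either direction, therefore leaves these two classes intact. So both orders are special for the pair or neither is, and the comparison is unchanged. ∎

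## 5. Arbitrary families of criteria

Actual families of criteria need not be separating. In Example 1, for instance, Borda dominates Approval. Lemma 4 does not settle ties between such alternatives, but transitivity may still force them.

For $Y\subseteq X$, let $G(Y)$ be the graph on $Y$ in which two distinct alternatives are adjacent when neither dominates the other.

**Theorem 2.** *Let $|\mathcal C|\ge3$ and $\bigcap\mathcal C=\emptyset$. Fix $M\in\mathcal R(\mathcal C)$ and distinct $x,y\in X$. All rules on $\mathcal R(\mathcal C)$ that satisfy the basic axioms agree with $f^{IIS}$ on $\{x,y\}$ at $M$ if and only if one of the following holds:*

*(i) $e_M(x)\ne e_M(y)$;*

*(ii) $e_M(x)=e_M(y)=k$, and $x$ and $y$ lie in the same component of $G(T_k)$.*

*Moreover, a single rule $f^*$ satisfying the basic axioms breaks every IIS tie not covered by (ii).*

**Proof of the 'if' part of Theorem 2.** Case (i) is Lemma 2. In case (ii), let $\bar M$ result from merging $\Sigma_{k+1},\dots,\Sigma_l$. Every $z\in T_k$ has $e_{\bar M}(z)=k$. By Lemma 4, adjacent vertices of $G(T_k)$ are tied at $\bar M$. By transitivity, so are $x$ and $y$. Lemma 3 carries this tie back to $M$.

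**Proof of the 'only if' part of Theorem 2.** It suffices to construct $f^*$. Fix a strict linear order $\rhd$ on $X$ that lists the alternatives by nonincreasing $|\mathcal C[x]|$. If $x\rhd y$ and the two are not adjacent, then $x$ dominates $y$.

The components of $G(Y)$ are intervals of $(Y,\rhd)$, as in the standard decomposition of a partial order into a linear sum. To check this, suppose $x\rhd z\rhd y$ with $x$ and $y$ adjacent. Then $z$ is adjacent to one of them, since otherwise $x$ would dominate $y$ through $z$. Now let $z\in Y$ lie between two members of a component. A path joining them either visits $z$ or has an edge whose ends lie on opposite sides of $z$. In both cases, $z$ belongs to that component.

Let $f^*(M)$ rank the alternatives first by $e_M$. Among alternatives with score $k$, let it follow the order that $\rhd$ induces on the components of $G(T_k)$. This is a weak order, and it breaks exactly the IIS ties not covered by (ii).

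The rule $f^*$ satisfies WIVIP. It satisfies INUI because, by Lemma 1, the two scores are unchanged, as is the relevant set $T_k$ when they are equal.

It remains to prove persistence. Let $M'$ refine $M$, and let $f^*(M)$ place $x$ strictly above $y$. If $e_M(x)>e_M(y)$, use (1). Otherwise the scores have a common value $k$, we have $x\rhd y$, and the two lie in different components of $G(T_k)$. Hence $x$ dominates $y$, so $e_{M'}(x)\ge e_{M'}(y)$. If this inequality is strict, we are done.

Suppose both new scores equal $k'$. Every cut of $M$ passed by $x$ is still a cut of $M'$, so the set $T'_{k'}$ associated with $M'$ is contained in $T_k$. Then $x$ and $y$ lie in different components of $G(T'_{k'})$, and $x$ stays above $y$. ∎

**Example 2.** Duplicate each ballot in Example 1. The ranking $M$ is unchanged, and with six voters every ranking of the criteria can occur. Maximin and Plurality are adjacent, so their tie is forced. Borda dominates Approval, but both are adjacent to Copeland in $G(T_1)$, so their tie is forced too. The graph $G(T_4)$ consists of Copeland and Kemeny and has no edge. The basic axioms thus determine every comparison at $M$ except the one between these two rules.

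## 6. Fixed electorates and Nurmi's method

With an odd number of voters, some orders used in the preceding proofs may be unavailable. To describe the effect exactly, we need one more definition.

**Definition 2.** The family $\mathcal C$ is *exceptional* if some alternative $y$ satisfies exactly one criterion $D$, while every other alternative fails $D$ and exactly one further criterion.

For example, $\{\{y\},\{x_1,x_2\},\{x_1,x_3\},\{x_2,x_3\}\}$ is an exceptional separating family on four alternatives.

**Theorem 3.** *Let $|X|\ge3$, $m=|\mathcal C|\ge3$ and $\bigcap\mathcal C=\emptyset$. Let $q$ be the largest power of two dividing $m$, and let $n\ge1$. Then $f^{IIS}$ is the only rule on $\mathcal B_n(\mathcal C)$ satisfying IWS, IBS, WIVIP and INUI if and only if $\mathcal C$ is separating and one of the following holds:*

*(i) $n$ is even;*

*(ii) $n\ge3$ is odd and $m$ is odd;*

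*(iii) $n\ge3$ is odd, $m$ is even, every alternative satisfies fewer than $q$ criteria, and $\mathcal C$ is not exceptional.*

**Proof of the 'if' part of Theorem 3.** By Lemma 1, $f^{IIS}$ satisfies the axioms. Let $f$ be any rule that does. In cases (i) and (ii), the domain is $\mathcal R(\mathcal C)$, so Lemmas 2 and 4 give $f=f^{IIS}$.

Consider case (iii). A nonempty $U$ with $\bigcap U\ne\emptyset$ has $0<|U|<q$, so the domain is rich by Proposition 1. Lemmas 2 and 4 settle all comparisons except those between two alternatives of score zero.

Call $(M,x,y)$ a *violation* if $e_M(x)=e_M(y)=0$ and $x\,P_M\,y$. We show that a violation makes $\mathcal C$ exceptional. By Proposition 1, the domain contains every order with a cut of odd size, and it excludes the one-class order. For $D\in\mathcal C$, put $M_D=[\mathcal C\setminus\{D\}]$. This order lies in the domain because $m-1$ is odd.

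*Step 1: if $(M,x,y)$ is a violation and $D$ lies in the worst class of $M$, then $(M_D,x,y)$ is a violation.* Split the worst class, if necessary, so that $\{D\}$ comes last. The best class is unchanged, and IWS keeps $x$ above $y$. Now merge all classes except $\{D\}$ and apply Lemma 3.

*Step 2: in any violation $(M,x,y)$, the worst class of $M$ is a singleton and equals $\mathcal C[y]$.* Take $D$ in the worst class, and suppose that $y\in E$ for some criterion $E\ne D$. By Step 1 and IBS, $x$ is strictly above $y$ at
$$\{E\}\succ\mathcal C\setminus\{D,E\}\succ\{D\}.\tag{2}$$
If $x\notin E$, this contradicts Lemma 2. If $x\in E$, then both alternatives have score $1$ at (2), because neither passes $\mathcal C\setminus\{D\}$. This contradicts Lemma 4, since $\mathcal C$ is separating.

Hence $\mathcal C[y]\subseteq\{D\}$. Separation makes $\mathcal C[y]$ nonempty, so $\mathcal C[y]=\{D\}$. As $D$ was an arbitrary member of the worst class, the claim follows.

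Now fix a violation $(M_D,x,y)$. By Step 2, $\mathcal C[y]=\{D\}$.

*Step 3: $(M_D,z,y)$ is a violation for every $z\ne y$.* Each such $z$ fails $D$, since otherwise it would dominate $y$. It also fails another criterion, since otherwise it would dominate every alternative outside $\{y,z\}$. Thus all scores at $M_D$ are zero. If $x$ were strictly above $z$ at $M_D$, Step 2 would give $\mathcal C[z]=\{D\}$, which is false. So $z$ is ranked at least as high as $x$, and hence strictly above $y$.

*Step 4: every $z\ne y$ fails exactly one criterion besides $D$.* Suppose $z$ fails distinct criteria $E,E'\ne D$. By Step 3 and IBS, $z$ is strictly above $y$ at the order (2). Its middle class contains $E'$, which contains neither $z$ nor $y$. By Lemma 3, merging its last two classes preserves the comparison. Then $([\{E\}],z,y)$ is a violation whose worst class has $m-1\ge2$ members, contrary to Step 2.

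So $\mathcal C$ is exceptional, which (iii) excludes. Hence there is no violation, and $f=f^{IIS}$.

**Proof of the 'only if' part of Theorem 3.** In each remaining case, we exhibit another rule satisfying the basic axioms.

*Case 1: $\mathcal C$ is not separating.* Let $x$ dominate $y$. Take a linear order that lists $\mathcal C[y]$ first and then a criterion that $x$ fails. It lies in $\mathcal B_n(\mathcal C)$, and both alternatives have score $k=|\mathcal C[y]|$. Every member of $T_k\setminus\{y\}$ dominates $y$, so $y$ is isolated in $G(T_k)$. The restriction of $f^*$ to $\mathcal B_n(\mathcal C)$ therefore differs from $f^{IIS}$.

From now on, assume that $\mathcal C$ is separating.

*Case 2: $n=1$.* Every order in the domain has $m\ge3$ classes, so WIVIP is vacuous. Constant total indifference satisfies the axioms. It differs from $f^{IIS}$ at any linear order headed by a criterion other than $X$.

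*Case 3: $n\ge3$ is odd, $m$ is even, and $|\mathcal C[x]|\ge q$ for some $x$.* Let $f^\circ$ rank the alternatives by the number of cuts they pass whose size is not divisible by $q$. It places one alternative above another exactly when the first passes such a cut and the second does not. Hence it is persistent. It satisfies INUI by Lemma 1. It satisfies WIVIP because, in this domain, the cut of a two-class order never has size divisible by $q$.

Choose $y\ne x$. By separation, some $U\subseteq\mathcal C[x]$ of size $q$ is not passed by $y$. Choose a criterion $E$ that $x$ fails. Since $m>q$ and $q$ divides $m$, we have $m\ge q+2$. The order
$$U\succ\{E\}\succ\mathcal C\setminus(U\cup\{E\})$$
has a cut of odd size $q+1$, so it lies in the domain. There $f^{IIS}$ places $x$ above $y$, whereas $f^\circ$ ties them.

*Case 4: $n\ge3$ is odd, $m$ is even, and $\mathcal C$ is exceptional.* Take $y$ and $D$ as in Definition 2. Let $g$ agree with $f^{IIS}$, except that $y$ is placed strictly last whenever the worst class is $\{D\}$. At such orders $e_M(y)=0$, so $g$ keeps all strict IIS comparisons and satisfies WIVIP. A worst class $\{D\}$ survives every refinement, so $g$ is persistent.

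By Lemma 1, INUI can fail only for a pair $\{x,y\}$ and a split of the worst class $\Delta\cup\{D\}$ into $\Delta\succ\{D\}$. Since $x\notin\bigcap\Delta$, both criteria that $x$ fails lie in this class. The one-class order is unavailable, so this is not the best class. Thus $x$ passes the best class and $y$ does not, and $x$ is above $y$ both before and after the split. This proves INUI.

Finally, $f^{IIS}$ ties all alternatives at $[\mathcal C\setminus\{D\}]$, and $g$ does not. ∎

Under the conditions of Theorem 3, the top class of any ranking method that satisfies the basic axioms is therefore the choice of Nurmi's first method. Here the axioms are required only at profiles of the given voters over the given criteria.

**Example 3.** With the original three voters of Example 1, we have $m=6$ and $q=2$. The rule $f^\circ$ satisfies the basic axioms on $\mathcal B_3(\mathcal C)$, since that verification did not use separation. At $M$, it ties Maximin, Plurality, Borda and Approval. So the axioms force Maximin above Borda with six voters, but not with three.

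## 7. Concluding remarks

On the full domain of opinions, neutrality is a consequence of the other axioms of [10], and one strict comparison at each relevant two-class order can replace WIVIP. For fixed criteria and at least two voters, the basic axioms can fall short for two reasons. Dominance between alternatives leaves some ties open, and parity can remove Borda rankings that the argument needs. Theorem 3 states exactly when uniqueness survives.

We have proved the weakening to MIVIP only for $\mathcal C=\mathfrak X$, and the description of forced comparisons only when every ranking of the criteria can occur. Like [10], we also take the support or Borda ranking as given. Deriving that first stage from axioms on the final ranking is a natural next question.

## Appendix. Proof of Proposition 1

Ranks start from $0$. Let the target weak order have class sizes $a_1,\dots,a_l$. Adding two opposite ballots does not change a Borda ranking, so for existence it suffices to treat $n=2$ and $n=3$.

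**Two voters.** Both list the classes in the target order, and they order each class in opposite ways. The rank sums are constant on each class and strictly increase from one class to the next.

**Three voters, $m=2h+1$.** Number the criteria $0,\dots,2h$ along the first of these two ballots. Replace that ballot by the two ballots
$$(0,2,\dots,2h,1,3,\dots,2h-1),\qquad(1,3,\dots,2h-1,0,2,\dots,2h).$$
The two new ranks of criterion $t$ add up to $t+h$, so the Borda ranking is unchanged.

**Necessity for odd $n$ and even $m$.** If $q$ divides all cut sizes, it divides all class sizes and hence the total of all rank sums. But this total is $nm(m-1)/2$, an odd multiple of $q/2$.

**Three voters, $m$ even.** Suppose some cut size is not divisible by $q$. Let $r$ be the largest power of two dividing every $a_i$, and put $b_i=a_i/r$. Then $r<q$, so the number of odd $b_i$ is positive and even.

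Divide the classes into consecutive groups, each containing exactly two odd $b_i$. Profiles for the groups can be stacked in order, so it suffices to treat one group. Let its odd terms be $b_u$ and $b_v$, with $u<v$. Reversing all ballots reverses the ranking, so we may assume $b_u\le b_v$. Put $2h=\sum_i b_i$ and $s_i=\sum_{j<i}b_j$.

Form a block of items $(i,t)$ with $0\le t<b_i$. Give $(i,t)$ the color $\gamma=t\bmod2$ if $i\ne v$, and $\gamma=(t+1)\bmod2$ if $i=v$. Each color has $h$ items.

Let $A$ list the indices below $u$, and let $B$ list the indices above $u$ other than $v$. With a bar denoting reversal, define two orders of the indices:
$$\sigma=(A,v,u,B),\qquad\tau=(u,\bar A,\bar B,v).$$
Let $\pi_1(i,t)$ be the rank of $(i,t)$ among the items of its color, when the classes follow $\sigma$ and each class is listed by decreasing $t$. Define $\pi_2$ likewise from $\tau$, and put $\pi_3(i,t)=s_i+t$.

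Let $w_{ij}$ count the orders among $\sigma,\tau$ in which $j$ strictly precedes $i$. Counting predecessors gives
$$\pi_1+\pi_2+\pi_3=s_i+t+2\left\lfloor\frac{b_i-1-t}{2}\right\rfloor+\frac12\sum_jw_{ij}b_j+\frac{(-1)^\gamma}{2}(w_{iu}-w_{iv}).$$
Here
$$t+2\left\lfloor\frac{b_i-1-t}{2}\right\rfloor=b_i-\frac32-\frac{(-1)^{b_i+t}}2 .$$
Also, $w_{iu}-w_{iv}$ equals $-1$ for $i=u$ and $1$ otherwise. The alternating terms therefore cancel for every $i$, and the sum equals
$$\rho_i=s_i+\frac{b_i+W_i-3}{2},\qquad\text{where }W_i=b_i+\sum_jw_{ij}b_j .$$

With $\alpha=\sum_{j\in A}b_j$ and $\beta=\sum_{j\in B}b_j$, we have
$$W_i=\begin{cases}\alpha+b_u&i\in A,\\ \alpha+b_u+b_v&i=u,\\ 2\alpha+\beta+2b_u+b_v&i\in B,\\ 2\alpha+\beta+b_u+b_v&i=v.\end{cases}$$
The sequence $W_i$ can decrease only on passing from $v-1$ to $v$, and then by $b_u\le b_v$. Hence
$$2(\rho_{i+1}-\rho_i)=b_i+b_{i+1}+W_{i+1}-W_i>0 .$$

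Finally, take $r$ copies of the block, indexed by $c=0,\dots,r-1$. Give an item of color $\gamma$ in copy $c$ the three ranks
$$\gamma rh+ch+\pi_1,\qquad(1-\gamma)rh+ch+\pi_2,\qquad 2h(r-1-c)+\pi_3 .$$
Each expression is a bijection from the items onto $\{0,\dots,2rh-1\}$, so it defines a ballot. Each of the $rb_i=a_i$ items of class $i$ has rank sum $rh+2h(r-1)+\rho_i$. This strictly increases with $i$, so the Borda ranking is the target order. ∎
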